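# Sharp convergence rate for multi-regression learning under an arbitrary unknown input distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** A learning algorithm is rarely told how its inputs are distributed. Xu, Zhang and Cao gave upper and lower bounds for multivariate regression which differ by a logarithmic factor. In this paper we give non-asymptotic bounds whose leading terms coincide, constant included, for each input distribution separately. The upper bound is an oracle inequality for an arbitrary compact convex hypothesis space, and the algorithm does not know the input distribution. For Hölder balls of any smoothness in any dimension, its error is at most $1+\varepsilon$ times the minimax risk of a learner who knows that distribution, plus $C_\varepsilon/n$. This holds uniformly over all input distributions, including singular and discrete ones and those which vary with the sample size $n$.

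**Keywords** learning theory, covering number, rate of convergence, sharp constant, unknown design

## 1 Introduction

How fast a regression function can be learned is a basic question of learning theory. In 1982, Stone [1] found the optimal order for smooth functions and regular input densities. In 2012, Xu, Zhang and Cao [2] studied least squares over bounded polynomials of coordinate degree $d$ on $[-1,1]^s$, for any input distribution $\nu$. Their main theorem bounds the error by a multiple of $((2d)^s\log n+\log(2/\delta))/n$ plus three times an approximation error. They deduced the rate $(\log n/n)^{2k/(2k+s)}$, gave a lower bound under an entropy condition, and asked for the exact order.

The logarithm is known to be removable. This follows from the local complexity bounds of Koltchinskii [3]; see Mourtada et al. [4] for unbounded linear spaces. Minimax orders for general classes are described by entropy in the work of Yang and Barron [5], Rakhlin et al. [6], Neykov [7], and Li and Neykov [8]. These results leave a constant factor undetermined.

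Sharp constants go back to Pinsker's theorem of 1980 on ellipsoids [9]. For random inputs, Efromovich [10] treated Sobolev classes with regular densities, and Zhang [11] treated Besov balls with uniform inputs. Brown et al. [12] and Reiß [13] proved that regression is asymptotically equivalent to a Gaussian model, which transfers sharp constants. Their theorems need a known regular design and smoothness above $s/2$, and equivalence can fail at that threshold [14].

We show that the minimax risks of the two models agree without these restrictions, and that ignorance of $\nu$ costs nothing in the leading term. To our knowledge, this is the first sharp-constant result for Hölder regression that covers all unknown input distributions, each at its own rate.

Several ingredients are borrowed. The algorithm is a progressive mixture [5], averaged over a final stretch of the sample as in [15]. Its prior follows Komaki's latent information priors [16]. The analysis uses the relation between information and mean square error [17], and Lindeberg's method for logarithms of partition functions [18, 19].

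## 2 Learning algorithm and sharp upper bound for convergence rate

Let $X=[-1,1]^s$, and let $\boldsymbol z=\{(x_i,y_i)\}_{i=1}^n$ be drawn independently from a distribution $\rho$ on $X\times\mathbb R$. Denote its marginal on $X$ by $\nu$, its regression function by $m$, and the norm of $L_2(\nu)$ by $\|\cdot\|$. The risk $\mathcal E(f)=E(f(x)-y)^2$ satisfies $\mathcal E(f)-\mathcal E(m)=\|f-m\|^2$.

We scale the outputs so that a given bound on the noise variance equals 1, and fix $M\ge1$. We call $\rho$ *admissible* if $|m|\le M$ and $\xi=y-m(x)$ satisfies
$$v(x):=E(\xi^2\mid x)\le1,\qquad E(e^{\lambda\xi}\mid x)\le e^{\lambda^2M^2/2}\quad(\lambda\in\mathbb R).$$
This covers Gaussian noise and the bounded outputs of [2]. Nothing is assumed about $\nu$. Unless stated otherwise, $c,C>0$ depend only on $M$.

The hypothesis space is any nonempty compact convex set $\Theta\subset C(X)$ of functions bounded by $M$. Let $\mathcal N(\Theta,\gamma)$ be its covering number in the uniform norm, with centres in $\Theta$. Let $\mathcal N_{\boldsymbol x}$ be the same number for the seminorm $\max_{i\le n}|f(x_i)|$, and put
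$$J_n(\gamma)=\int_0^\gamma\big(E\log\mathcal N_{\boldsymbol x}(\Theta,\omega)\big)^{1/2}d\omega .$$

**Definition 1.** Let $W$ be the isonormal Gaussian process on $L_2(\nu)$. A *Gaussian observation of $f$ with precision $t$* is the process $g\mapsto\langle f,g\rangle+t^{-1/2}W(g)$. For estimates $\hat f$ based on it, set
$$\mathcal G(t,A)=\inf_{\hat f}\sup_{f\in A}E\|\hat f-f\|^2,\qquad G_n=G_n(\nu,\Theta)=\mathcal G(n,\Theta),\qquad r=1+nG_n .$$

For a probability $\pi$ on a finite set $S$ and $h\in S$, define
$$K_\nu(t,\pi,h)=-E\log\sum_{f\in S}\pi_f\exp\Big(\sqrt t\,W(f-h)-\frac t2\|f-h\|^2\Big).$$
This is the Kullback–Leibler divergence of the law of the observation of $h$ from the $\pi$-mixture.

We now describe the algorithm. Fix $0<\varepsilon\le1/6$ and $0<\gamma\le\varepsilon^3$. Put $n_0=\lfloor\varepsilon n\rfloor$, $n_1=n-3n_0$ and $n_2=n-2n_0$. If $n_0=0$, return any element of $\Theta$. Otherwise split the sample into pilot, main and validation parts of sizes $n_0,n_2,n_0$. Write $P_0$, $\nu_0$ and $\|\cdot\|_0$ for the empirical mean, input distribution and norm of the pilot part.

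Cover $\Theta$ by $N=\mathcal N(\Theta,\gamma)$ closed uniform balls of radius $\gamma$, with centres $g_l$. Let $\Theta_l$ be their intersections with $\Theta$, and let $\Theta_l'\subset\Theta_l$ be finite uniform $n^{-1/2}$-nets. For each $l\le N$ and $j\ge1$, put $\Delta^2=2^j/n$ and build a candidate as follows.

1) Apply least squares, on the pilot part, to a maximal $\Delta$-separated subset of $(\Theta_l',\|\cdot\|_0)$. Let $S$ consist of the points of $\Theta_l'$ within $\|\cdot\|_0$-distance $8\Delta$ of the result.

2) Choose a probability $\pi$ on $S$ minimizing $\max_{h\in S}D_{\nu_0}(\pi,h)$, where
$$D_\mu(\pi,h)=K_\mu(n_2,\pi,h)-K_\mu(n_1,\pi,h).$$

3) Put $w(x,y)=1-\min\{(y-g_l(x))^2,\varepsilon^{-3}\}$. Among centred Gaussian vectors $(\Gamma_f)_{f\in S}$ with all $E(\Gamma_f-\Gamma_{f'})^2\le4\gamma^2$, choose one minimizing
$$\max_{f,f'\in S}\big|E(\Gamma_f-\Gamma_{f'})^2-P_0\big(w(f-f')^2\big)\big| .$$
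Draw independent copies $\Gamma^1,\Gamma^2,\dots$. They compensate for noise variance below 1.

4) Number the main part from 1 to $n_2$. Let $\bar f_i$ be the mean of $f\in S$ under weights proportional to
$$\pi_f\exp\sum_{t\le i}\Big(\Gamma^t_f-\frac12(y_t-f(x_t))^2\Big).$$
The candidate is $f_{l,j}=n_0^{-1}\sum_{i=n_1}^{n_2-1}\bar f_i$.

The estimate $f_{\boldsymbol z}\in\Theta$ is the candidate minimizing the mean squared validation error plus $C_2j/(\varepsilon n_0)$, with $C_2$ the constant in (A7). It uses neither $\nu$ nor the confidence level. Probabilities below include the auxiliary Gaussian variables.

**Theorem 1.** For every admissible $\rho$, every $n\ge1$ and $0<\delta<1$, with confidence at least $1-\delta$,
$$\mathcal E(f_{\boldsymbol z})-\mathcal E(m)\le(1+C\varepsilon)G_n(\nu,\Theta)+C\,\frac{\log\mathcal N(\Theta,\gamma)+J_n(\gamma)^2+\log(2/\delta)}{\varepsilon^{11}n}+\frac C{\varepsilon^4}\inf_{f\in\Theta}\|f-m\|^2 .$$

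For the bounded polynomials of [2], the quantities $nG_n$, $\log\mathcal N$ and $J_n^2$ are all $O((d+1)^s)$ when $\varepsilon,\gamma$ are fixed. Up to constants, this recovers the known logarithm-free form of Theorem 1 of [2]. The new feature is the leading term, which Section 3 shows to be exact.

**Definition 2.** Let $\beta=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$. Given $L>0$ and $0<B\le M$, the *Hölder ball* consists of the $f\in C^k(X)$ with $|f|\le B$ whose partial derivatives of order $k$ satisfy $|\partial^kf(x)-\partial^kf(x')|\le L|x-x'|^\alpha$.

**Corollary 1.** Consider either of the following cases.

(a) $\Theta$ is a Hölder ball with any $\beta>0$. Take $\gamma=\varepsilon^{3(2\beta+s)/\beta}$ and $q=11+3s(2\beta+s)/\beta^2$.

(b) $\int_0^1\sqrt{\log\mathcal N(\Theta,\omega)}\,d\omega<\infty$. Take $\gamma=\varepsilon^3$ and $q=17$.

There is $C$, depending only on $M$ and $\Theta$, such that for all $n$ and all admissible $\rho$ with $m\in\Theta$, with confidence at least $1-\delta$,
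$$\mathcal E(f_{\boldsymbol z})-\mathcal E(m)\le(1+C\varepsilon)G_n(\nu,\Theta)+C\,\frac{\varepsilon^{-q}+\varepsilon^{-11}\log(2/\delta)}n .$$

Both results are proved in the Appendix. In case (a), projection onto piecewise polynomials gives $G_n\le Cn^{-2\beta/(2\beta+s)}$ for every $\nu$, and $G_n$ can be much smaller for singular $\nu$. The smoothness assumption of [2] corresponds to $\beta=k+1$.

## 3 Matching lower bound for convergence rate

We compare our algorithm with all learners who know the input distribution.

**Definition 3.** Let $R_n(\nu,\Theta)=\inf_{\hat f}\sup_\rho E\|\hat f-m\|^2$. The supremum is over admissible $\rho$ with marginal $\nu$ and $m\in\Theta$. The infimum is over all estimates from $n$ samples, which may depend on $\nu$.

**Theorem 2.** For all $\nu$, $n$ and $0<\varepsilon\le1/6$,
$$R_n(\nu,\Theta)\ge(1-C\varepsilon)G_n(\nu,\Theta)-\frac{C\log(2\mathcal N(\Theta,\varepsilon^3))}{\varepsilon^2n}.$$
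This remains true if only standard Gaussian noise is allowed, or only outputs bounded by $1+\sup_{f\in\Theta}\|f\|_\infty$.

Take $\gamma=\varepsilon^3$. We may assume $n\ge1/\varepsilon$, since $G_n\le M^2$. Put $n'=n+\lceil\varepsilon n\rceil$. The proof uses the tools in the first part of the Appendix and the following localization.

**Lemma 1.** Some $\Theta_l$ contains a finite set $S$ of squared $L_2(\nu)$-diameter at most $Cr/(\varepsilon n)$ such that
$$\mathcal G(n',S)\ge(1-C\varepsilon)G_n-C\varepsilon^{-2}\log(2N)/n .$$

*Proof.* Put $t=n'+2\varepsilon n\le(1+4\varepsilon)n$. The risks of $\Theta$-valued estimates are equicontinuous in $f$, because the Gaussian laws are uniformly continuous in total variation. Hence some finite $\Theta'\subset\Theta$ has $\mathcal G(t,\Theta')\ge\mathcal G(t,\Theta)-1/n$.

Let $\Delta^2=C_1r/(\varepsilon n)$ with $C_1$ large. Let $g^*$ be the maximum of $\mathcal G(n',S)$ over all $l$ and all $S\subset\Theta'\cap\Theta_l$ of diameter at most $16\Delta$.

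An observation of $f\in\Theta'$ with precision $t$ is equivalent to three independent ones with precisions $\varepsilon n,n',\varepsilon n$. From the first, compute the least squares estimate $\hat f_0$ over a maximal $\Delta$-separated subset of $\Theta'$. From the second, compute a minimax estimate $\hat f_l$ for each nonempty set
$$S_l=\{g\in\Theta'\cap\Theta_l:\|g-\hat f_0\|\le8\Delta\},$$
with values in its convex hull. From the third, select $\hat f$ among the $\hat f_l$ by least squares.

Since $2ab\le\varepsilon a^2+b^2/\varepsilon$, for every such $l$ we have
$$(1-\varepsilon)\|\hat f-f\|^2\le(1+\varepsilon)\|\hat f_l-f\|^2+2Z^2/(\varepsilon^2n).$$
Here $Z$ is, conditionally on the first two observations, the largest modulus of at most $N$ standard normal variables. Thus $EZ^2\le C\log(2N)$.

If $\|\hat f_0-f\|\le8\Delta$, then $f$ lies in some $S_l$, and $\hat f_l$ has conditional risk at most $g^*$. Otherwise $\|\hat f-f\|\le2\|\hat f_0-f\|$. By Lemmas A1 and A2, this second case contributes at most
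$$\sum_{i\ge3}4^{i+2}\Delta^2e^{-c4^i\varepsilon n\Delta^2}\le C/(\varepsilon n).$$
Therefore $\mathcal G(t,\Theta')\le(1+C\varepsilon)g^*+C\varepsilon^{-2}\log(2N)/n$. Finally, $\mathcal G(t,\Theta)\ge G_n/(1+4\varepsilon)$ by (A1). ∎

*Proof of Theorem 2.* Take $S\subset\Theta_l$ from Lemma 1. Since $S$ is finite, it has a least favourable prior $\pi$ at precision $n'$. For $f\in S$, define $\rho_f$ with marginal $\nu$ in either of two ways:

- $y=f(x)+\xi$, with independent standard Gaussian $\xi$;
- $y=g_l(x)+e$, where $e=\pm1$ has conditional mean $(f-g_l)(x)$.

Both are admissible and have regression function $f$.

Fix $h\in S$, write $u=f-h$, and consider $\Lambda_f=\log(d\rho_f/d\rho_h)$ under $\rho_h$. In the first case $\Lambda_f=u\xi-u^2/2$. In the second, $\Lambda_f=\log(1+\chi_f)$ with $\chi_f=eu/(1+e(h-g_l))$, and
$$|\chi_f|\le2|u|\le4\gamma,\qquad E(\chi_f\mid x)=0,\qquad E(\chi_f\chi_{f'}\mid x)=\frac{uu'}{1-(h-g_l)^2}.$$
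In both cases $\Lambda$ is $\tau$-regular at $h$ in the sense of Definition A1, with $\tau=C\gamma r/(\varepsilon n)$. So is the Gaussian vector (A4).

With these log-likelihood ratios, $\bar f_i$ in Lemma A5 is the posterior mean. Its Bayes risk $B_i$ is nonincreasing in $i$. Average parts (a) and (b) of that lemma over $h\sim\pi$, and use (A2). This gives
$$\frac{n'-n}2B_n+Cn\tau\ \ge\ E(F_n-F_{n'})\ \ge\ \frac{n'-n}2\,\mathcal G(n',S)-Cn\tau .$$
Hence $R_n\ge B_n\ge\mathcal G(n',S)-C\varepsilon r/n$, and Lemma 1 completes the proof. ∎

**Corollary 2.** In both cases of Corollary 1, uniformly in $\nu$ and $n$,
$$|R_n(\nu,\Theta)-G_n(\nu,\Theta)|\le\frac Cn\big(1+nG_n(\nu,\Theta)\big)^{q/(q+1)},$$
where $C$ depends only on $M$ and $\Theta$. For a Hölder ball there is one sequence of estimates $\hat f_n$, not depending on $\nu$, such that for **every** $\nu$ with infinite support,
$$\lim_{n\to\infty}\frac{\sup_\rho E\|\hat f_n-m\|^2}{R_n(\nu,\Theta)}=1 .$$
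The supremum is as in Definition 3.

The proof is at the end of the Appendix.

The term $J_n^2$ appears only in the upper bound. For general $\Theta$ it cannot be deleted, as the following adaptation of an example of Golovnev et al. [20] shows.

**Proposition 1.** For $n\ge2$ and $0<\gamma\le1$, there are a space $\Theta$ with $\mathcal N(\Theta,\gamma)=1$ and distributions $\nu_i$ with $G_n(\nu_i,\Theta)\le2/n$ having the following property. Every estimate not told $i$ has expected error at least $\gamma^2/5$ for some $i$ and some admissible $\rho$ with marginal $\nu_i$ and $m\in\Theta$.

*Proof.* Identify $\{0,1\}^D$ with a finite subset of $X$. Extend the coordinates to continuous functions $\phi_j:X\to[0,1]$, and let $\Theta$ be the convex hull of $0,\gamma\phi_1,\dots,\gamma\phi_D$. Under $\nu_i$ the coordinates are independent, the $i$th with mean $1/2$ and the others with mean $p=1/n$. All of $\Theta$ lies within $\gamma\sqrt p$ of the span of $\phi_i$, so projection gives $G_n\le2/n$.

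Draw $i$ uniformly and let $y=\gamma\phi_i(x)$. Given the sample, $i$ is uniform on the set $I$ of coordinates that fit all outputs, and $|I|\to\infty$ in probability as $D\to\infty$. Given also a new input $x$, the odds that $\phi_i(x)=1$ are
$$\frac{\sum_{j\in I}\phi_j(x)/p}{\sum_{j\in I}(1-\phi_j(x))/(1-p)} .$$
They tend to 1 in probability by the law of large numbers. The Bayes risk therefore tends to $\gamma^2/4$. ∎

## 4 Conclusions

The bounds of [2] differ by a logarithmic factor and describe a single worst-case order. For Hölder balls we have obtained
$$(1-C\varepsilon)G_n-\frac{C}{\varepsilon^qn}\le R_n\le\sup_\rho E\|f_{\boldsymbol z}-m\|^2\le(1+C\varepsilon)G_n+\frac{C}{\varepsilon^qn}$$
for every sample size and every input distribution, with an algorithm that does not know this distribution. Thus even unlimited unlabelled data cannot improve the leading term of the minimax risk.

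The algorithm is not the least squares scheme of [2]. It uses $\Theta$ and the noise bounds, and we make no claim of computational efficiency. Finding an efficient version and the best powers of $\varepsilon$ are natural next problems.

## Appendix

### 1 Comparison with the Gaussian model

We use symmetrization and the inequalities of Bernstein, Dudley, Fano and Talagrand in their standard forms [21]. Lemmas A1 and A2 follow the local entropy method of Le Cam and Birgé [22]; see also [7]. Lemma A3 uses the chaining argument of [23].

We have $t\,\mathcal G(t,\Theta)=\mathcal G(1,\sqrt t\,\Theta)$. By convexity, $\sqrt t\,\Theta$ lies in a translate of $\sqrt{t'}\,\Theta$ when $t\le t'$. Hence
$$t\,\mathcal G(t,\Theta)\le t'\,\mathcal G(t',\Theta)\qquad(t\le t').\tag{A1}$$

**Lemma A1.** If $n\Delta^2\ge256r$, a $\Delta$-separated subset of $(\Theta,\|\cdot\|)$ has at most $e^{172(i+2)r}$ points in any ball of radius $2^i\Delta$, for $i\ge0$.

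*Proof.* Put $\Delta_0^2=16r/n$. Suppose $T\ge2$ points of $\Theta$ are $\Delta'$-separated and have diameter at most $4\Delta'$, where $\Delta'\ge\Delta_0$. Shrink them towards one of their number by the factor $\Delta_0/\Delta'$. They remain in $\Theta$, and Fano's inequality gives
$$\frac{\Delta_0^2}{16}\ge G_n\ge\frac{\Delta_0^2}4\Big(1-\frac{128r+\log2}{\log T}\Big).$$
So $\log T\le172r$. Thus the part of $\Theta$ in a ball of radius $2\Delta'$ is covered by $e^{172r}$ balls of radius $\Delta'$. After $i+2$ halvings the radius is $\Delta/4$, and each ball contains at most one of the separated points. ∎

**Lemma A2.** Let $|\cdot|$ be a Hilbert seminorm, and let $\zeta$ be a random linear functional with $Ee^{\zeta(g)}\le e^{M^2|g|^2/2}$. Suppose $|m-h|\le\Delta$. Let $A$ be a finite set with a point within $\Delta$ of $h$, and with at most $e^{1000ir}$ points within $2^i\Delta$ of $h$ for each $i\ge1$. If $t\Delta^2\ge Cr$, any minimizer $\hat f$ of $|f-m|^2-2t^{-1/2}\zeta(f)$ over $A$ satisfies
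$$P(|\hat f-h|>2^i\Delta)\le e^{-c4^it\Delta^2}\qquad(i\ge3).$$

*Proof.* Take $f_1\in A$ within $\Delta$ of $h$. If $|f-h|>8\Delta$, then $|f-m|\ge7\Delta$ and $|f_1-m|\le2\Delta$. It follows that $|f-m|^2-|f_1-m|^2\ge|f-f_1|^2/2$.

So $f$ does at least as well as $f_1$ with probability at most $\exp(-t|f-f_1|^2/(32M^2))$, where $|f-f_1|\ge\frac78|f-h|$. Sum over the shells $2^{i'}\Delta<|f-h|\le2^{i'+1}\Delta$, $i'\ge i$. ∎

**Lemma A3.** Let $0<\eta\le1$ and $\kappa\ge1$, and let $w(x,y)$ be a fixed function with $|w|\le1/\eta$. Write $J=J_n(\gamma)$. If $n_0\Delta^2\ge C\eta^{-4}(J^2+\kappa)$, then with probability at least $1-e^{-\kappa}$,
$$|P_0(wu^2)-E(wu^2)|\le\eta\max\{\|u\|^2,\Delta^2\}\qquad\text{for all }u\in\Theta_l-\Theta_l .$$

*Proof.* The set $\Theta_l-\Theta_l$ is convex and contains 0. By scaling, it suffices to treat its subset $U$ where $\|u\|\le\Delta$. Let $Z_w$ be the supremum of the left side over $U$, and let $\hat\Delta=\sup_U\|u\|_0$.

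The empirical $L_2$ distance between $wu^2$ and $wu'^2$ is at most $2\eta^{-1}\hat\Delta\max_i|u(x_i)-u'(x_i)|$. In the last seminorm, $U$ has radius at most $2\gamma$ and $\omega$-covering number at most $\mathcal N_{\boldsymbol x}(\Theta,\omega/4)^2$. Symmetrization, Dudley's bound and the Cauchy–Schwarz inequality give
$$EZ_w\le C\eta^{-1}J(E\hat\Delta^2/n_0)^{1/2}.$$
For the weight 1 the same holds without $\eta^{-1}$. Since $\hat\Delta^2\le\Delta^2+Z_1$, we get $E\hat\Delta^2\le2\Delta^2+CJ^2/n_0$.

Each $wu^2$ is bounded by $4/\eta$ and has variance at most $4\Delta^2/\eta^2$. Talagrand's inequality now gives, with probability at least $1-e^{-\kappa}$,
$$Z_w\le\frac C\eta\Big(\Delta\sqrt{\frac{J^2+\kappa}{n_0}}+\frac{J^2+\kappa}{n_0}\Big)\le\eta\Delta^2.\qquad∎$$

For a prior $\pi$ on a finite set $S$, the mutual information of the Gaussian observation is $I(t,\pi)=\sum_h\pi_hK_\nu(t,\pi,h)$. By [17], its derivative in $t$ is half the Bayes risk $\mathcal B(t,\pi)$ for squared loss. This risk is nonincreasing in $t$, so for $t<t'$,
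$$\frac{t'-t}2\,\mathcal B(t',\pi)\le I(t',\pi)-I(t,\pi)\le\frac{t'-t}2\,\mathcal G(t,S).\tag{A2}$$

**Lemma A4.** Some prior $\pi^*$ on $S$ satisfies $\max_{h\in S}D_\nu(\pi^*,h)\le\frac{n_0}2\mathcal G(n_1,S)$.

*Proof.* Gaussian likelihood ratios have moments of all orders, so $I(t,\cdot)$ is continuously differentiable up to the boundary of the simplex. Differentiation gives $\partial I/\partial\pi_h=K_\nu(t,\pi,h)-1$.

Let $\pi^*$ maximize $I(n_2,\pi)-I(n_1,\pi)$. The derivative towards each vertex $h$ is nonpositive. Hence
$$D_\nu(\pi^*,h)\le\sum_f\pi^*_fD_\nu(\pi^*,f)=I(n_2,\pi^*)-I(n_1,\pi^*).$$
Apply (A2). ∎

**Definition A1.** A random vector $(\Lambda_f)_{f\in S}$ is *$\tau$-regular at $h\in S$* if, for all $f,f'\in S$, with $u=f-h$ and $u'=f'-h$,
$$\big|E\Lambda_f+\tfrac12\|u\|^2\big|\le\tau,\qquad|E\Lambda_f\Lambda_{f'}-\langle u,u'\rangle|\le\tau,\qquad E|\Lambda_f|^3e^{2|\Lambda_f|}\le\tau .$$

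**Lemma A5.** Let $\Lambda^1,\Lambda^2,\dots$ be independent copies of such a vector, and let $\pi$ be a prior on $S$. Put
$$F_i=\log\sum_f\pi_f\exp(\Lambda_f^1+\dots+\Lambda_f^i).$$
Let $\bar f_i$ be the mean of $f$ under weights proportional to the terms of this sum.

(a) We have $\big|E(F_i-F_{i+1}\mid\Lambda^1,\dots,\Lambda^i)-\frac12\|\bar f_i-h\|^2\big|\le4\tau$.

(b) For two laws that are $\tau$-regular at $h$, the values of $EF_i$ differ by at most $8i\tau$.

(c) Put $V=\operatorname{diam}(S)^2+3\tau$. For $i\le n$ and $\kappa>0$,
$$P\big(|F_i-EF_i|>\sqrt{2nV\kappa}+2\kappa\big)\le2e^{-\kappa}.$$
The same bound holds for a sum of at most $n$ consecutive increments $F_{i+1}-F_i$, each centred by its conditional mean given the past.

*Proof.* Fix a probability $p$ on $S$, and write $[\,\cdot\,]$ for the $p$-average. Put $\varphi(\theta)=\log[e^{\theta\Lambda}]$ and $L_p=\varphi(1)$. For $0\le\theta\le1$, $\varphi'''(\theta)$ is a third central moment under tilted weights. Thus
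$$|\varphi'''(\theta)|\le8\frac{[|\Lambda|^3e^{\theta\Lambda}]}{[e^{\theta\Lambda}]}\le8[|\Lambda|^3e^{|\Lambda|}]\,[e^{|\Lambda|}]\le8[|\Lambda|^3e^{2|\Lambda|}].$$
The last step holds because increasing functions of $|\Lambda|$ are positively correlated.

By Taylor's formula, $EL_p$ is within $4\tau/3$ of $E\big([\Lambda]+\frac12[\Lambda^2]-\frac12[\Lambda]^2\big)$. By regularity, the latter is within $2\tau$ of $-\frac12\|[u]\|^2$. Therefore
$$\big|EL_p+\tfrac12\|[f]-h\|^2\big|\le4\tau.\tag{A3}$$
This proves (a).

For (b), replace the vectors one at a time. Given all vectors except the one being replaced, $F_i$ is a constant plus $L_p$, where $p$ is determined by the other vectors. By (A3), each replacement changes the mean by at most $8\tau$.

For (c), note that $|L_p|\le\log[e^{|\Lambda|}]$ and that $a^2e^a\le(e^a-1)^2$ for $a\ge0$. Hence
$$EL_p^2e^{|L_p|}\le E[\Lambda^2e^{2|\Lambda|}]\le E[\Lambda^2]+2\tau\le V .$$
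It follows that $Ee^{\lambda(L_p-EL_p)}\le e^{\lambda^2V/2}$ for $|\lambda|\le1$. This applies directly to the centred increments.

Each Doob martingale difference of $F_i$ is an average, over the later vectors, of variables $L_p-EL_p$. By Jensen's inequality it obeys the same conditional bound. Chernoff's inequality with $\lambda=\pm\min\{1,\sqrt{2\kappa/(nV)}\}$ proves (c). ∎

If $S\subset\Theta_l$, then $\|f-h\|\le2\gamma$ for $f,h\in S$. The Gaussian vector
$$\Lambda_f=W(f-h)-\tfrac12\|f-h\|^2\tag{A4}$$
is then $C\gamma\operatorname{diam}(S)^2$-regular at $h$. For this vector $EF_i=-K_\nu(i,\pi,h)$.

### 2 Proof of Theorem 1

If $n_0=0$, the claim follows from $\|f_{\boldsymbol z}-m\|\le2M$. Otherwise $n_0\ge\varepsilon n/2$. Put $\eta=\varepsilon^3$, $\kappa=\log(12/\delta)$ and $J=J_n(\gamma)$. Choose $l$ and $h\in\Theta_l'$ such that
$$b:=\|h-m\|\le\inf_{f\in\Theta}\|f-m\|+n^{-1/2}.$$
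With $C_1$ large, take the least $j$ for which
$$\Delta^2=\frac{2^j}n\ge C_1\Big(\frac r{\varepsilon n}+\frac{J^2+\kappa}{\eta^4\varepsilon n}+\frac{b^2}{\eta^2}\Big).\tag{A5}$$
Then $\Delta^2$ is at most twice the right side. We first analyse the candidate $f_{l,j}$.

*The pilot part.* With probability at least $1-3e^{-\kappa}$, Lemma A3 holds both for the weight 1 and for the weight of step 3, and Bernstein's inequality gives
$$\|h-m\|_0^2\le2b^2+C\kappa/n_0\le\Delta^2 .$$
The net of step 1 is then $\Delta/2$-separated in $\|\cdot\|$. Its points within $\|\cdot\|_0$-distance $2^i\Delta$ of $h$ lie within $\|\cdot\|$-distance $2^{i+1}\Delta$ of $h$. By Lemma A1, there are at most $e^{172(i+4)r}$ of them.

These facts about the net and about $\|h-m\|_0$ involve only the pilot inputs. Conditionally on those inputs, apply Lemma A2 with $t=n_0$ and $\zeta(g)=n_0^{-1/2}\sum\xi_ig(x_i)$. Outside a further event of probability $e^{-\kappa}$, we obtain
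$$h\in S,\qquad\operatorname{diam}(S)\le32\Delta .$$
Fix a pilot sample with all these properties.

*Regularity of the scores.* Put $Q(u)=\int(1-v)u^2d\nu$. Since $E((y-g_l)^4\mid x)\le C$,
$$|E(w\mid x)-(1-v)|\le C\eta+(m-g_l)^2\le C\eta+2\gamma^2+2(m-h)^2 .$$
For $u\in S-S$ we have $|u|\le2\gamma\le2\eta$. Lemma A3 therefore gives $|P_0(wu^2)-Q(u)|\le C\eta\Delta^2$.

The vector $W(\sqrt{1-v}\,f)$ is feasible in step 3, and its increments have variances $Q(f-f')$. So the chosen vector satisfies
$$|E(\Gamma_f-\Gamma_{f'})^2-Q(f-f')|\le C\eta\Delta^2.\tag{A6}$$

The weights in step 4 are those of Lemma A5 for
$$\Lambda_f=u(x)(y-h(x))-\tfrac12u(x)^2+\Gamma_f-\Gamma_h,\qquad u=f-h .$$
We check the three conditions of Definition A1. First,
$$\big|E\Lambda_f+\tfrac12\|u\|^2\big|=|\langle u,m-h\rangle|\le32\Delta b\le32\eta\Delta^2 .$$
Second, (A6), polarization and $|u|,|u'|\le2\eta$ give
$$E\Lambda_f\Lambda_{f'}=\int vuu'\,d\nu+\int(1-v)uu'\,d\nu+O(\eta\Delta^2)=\langle u,u'\rangle+O(\eta\Delta^2).$$
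Third, $\Gamma_f-\Gamma_h$ has variance at most $\min\{4\gamma^2,C\Delta^2\}$. The sub-Gaussian assumption then gives
$$E|\Lambda_f|^3e^{2|\Lambda_f|}\le C\int|u|^3d\nu+C\gamma\Delta^2\le C\eta\Delta^2 .$$
Thus $\Lambda$ is $\tau$-regular at $h$, with $\tau=C\eta\Delta^2$.

After enlarging $C$, the vector (A4) centred at any point of $S$ is $\tau$-regular at that point. By Lemma A3 and polarization, so is its analogue built from $\nu_0$.

*The main part.* Lemma A5(b), the choice of $\pi$, and Lemma A4 give
$$\begin{aligned}E(F_{n_1}-F_{n_2})&\le D_{\nu_0}(\pi,h)+Cn\tau\le\max_{f\in S}D_{\nu_0}(\pi^*,f)+Cn\tau\\&\le\max_{f\in S}D_\nu(\pi^*,f)+Cn\tau\le\frac{n_0}2\mathcal G(n_1,\Theta)+Cn\tau .\end{aligned}$$
By (A5), $\kappa\le\eta^4n\Delta^2$, so the deviation in Lemma A5(c) is at most $Cn\tau$. Apply that part to $F_{n_1}$, to $F_{n_2}$ and to the increments between them. Together with part (a), this yields, with probability at least $1-6e^{-\kappa}$,
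$$\frac12\sum_{i=n_1}^{n_2-1}\|\bar f_i-h\|^2\le F_{n_1}-F_{n_2}+Cn\tau\le\frac{n_0}2\mathcal G(n_1,\Theta)+Cn\tau .$$
By convexity and (A1), $\|f_{l,j}-h\|^2\le(1+6\varepsilon)G_n+C\varepsilon^2\Delta^2$. Since $b^2/\varepsilon\le\varepsilon^2\Delta^2$, it follows that
$$\|f_{l,j}-m\|^2\le(1+C\varepsilon)G_n+C\varepsilon^2\Delta^2 .$$

*The validation part.* Let $\mathcal E_{\rm val}$ be the mean squared validation error. For fixed $f\in\Theta$ and $\theta>0$, apply Bernstein's inequality to $(f-m)^2-2\xi(f-m)$. With probability at least $1-2e^{-\theta}$,
$$\big|\mathcal E_{\rm val}(f)-\mathcal E_{\rm val}(m)-\|f-m\|^2\big|\le\varepsilon\|f-m\|^2+\frac{C_2\theta}{\varepsilon n_0}.\tag{A7}$$
Use this for every candidate $f_{l',j'}$, with $\theta=\kappa+\log N+j'$. The total failure probability is at most $2e^{-\kappa}$. The definition of $f_{\boldsymbol z}$ then gives
$$(1-\varepsilon)\|f_{\boldsymbol z}-m\|^2\le(1+\varepsilon)\|f_{l,j}-m\|^2+\frac{2C_2(\kappa+\log N+j)}{\varepsilon n_0}.$$
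Here $j=\log_2(n\Delta^2)\le2\sqrt{n\Delta^2}\le\varepsilon^4n\Delta^2+\varepsilon^{-4}$. Finally, the choice of $\Delta$ gives
$$\varepsilon^2\Delta^2\le C\Big(\frac{\varepsilon r}n+\frac{J^2+\kappa}{\varepsilon^{11}n}+\frac{b^2}{\varepsilon^4}\Big).$$
Substituting $r=1+nG_n$ and the bound on $b$ proves the inequality. The exceptional events have total probability at most $12e^{-\kappa}=\delta$. ∎

### 3 Proofs of the corollaries

In this part constants may also depend on $\Theta$.

*Proof of Corollary 1.* In case (b), $J_n(\gamma)\le C$ and $\log\mathcal N(\Theta,\gamma)\le C\gamma^{-2}$. Theorem 1 gives the claim.

In case (a), put $a=s/(2\beta+s)<1$. We show that $J_n(\gamma)^2$ is a small fraction of $r$, whatever $\nu$ is. Let $\mathcal D_j$ be the dyadic partition of $X$ into $2^{js}$ cubes.

Take a smooth $\psi$ equal to 1 on $[-1,1]^s$ and supported in $[-3/2,3/2]^s$. For $Q\in\mathcal D_j$ with centre $x_Q$, set $\psi_Q(x)=c2^{-\beta j}\psi(2^j(x-x_Q))$. Divide $\mathcal D_j$ into $2^s$ parity classes. Within one class the supports are separated. For small $c$, all signed sums of the $\psi_Q$ in that class belong to $\Theta$.

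Under independent uniform signs, the Gaussian problem splits into one-dimensional two-point problems. Their Bayes risks are at least $c\min\{1/n,\|\psi_Q\|^2\}$. Summing over the classes gives
$$\sum_{Q\in\mathcal D_j}\min\{1,n\nu(Q)2^{-2\beta j}\}\le Cr\qquad(j\ge0).\tag{A8}$$

Let $O_j$ be the number of cubes of $\mathcal D_j$ containing a sample input. For $i\le j$, group the cubes by their ancestors in $\mathcal D_i$. By (A8),
$$EO_j\le\sum_{Q\in\mathcal D_i}\min\{2^{s(j-i)},n\nu(Q)\}\le Cr\max\{2^{s(j-i)},2^{2\beta i}\}.$$
Taking $i=\lfloor aj\rfloor$ gives $EO_j\le Cr2^{2\beta aj}$.

We now encode $f\in\Theta$ in the manner of Kolmogorov and Tikhomirov [24], but only on occupied cubes. Suppose that on the parent of $Q\in\mathcal D_i$ we have a polynomial of degree at most $k$ within $C2^{-\beta(i-1)}$ of $f$; at the root we start from zero. The Taylor polynomial of $f$ at $x_Q$ differs from it by $O(2^{-\beta i})$ on $Q$. This difference can be specified to accuracy $2^{-\beta i}$ by one of a bounded number of choices. That yields a polynomial within $C2^{-\beta i}$ of $f$ on $Q$.

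Therefore $\log\mathcal N_{\boldsymbol x}(\Theta,C2^{-\beta j})\le C\sum_{i\le j}O_i$. For $\omega,\gamma\le1$ we conclude that
$$E\log\mathcal N_{\boldsymbol x}(\Theta,\omega)\le Cr\omega^{-2a},\qquad J_n(\gamma)^2\le Cr\gamma^{2(1-a)} .$$
Encoding all cubes gives $\log\mathcal N(\Theta,\gamma)\le C\gamma^{-s/\beta}$.

For the stated $\gamma$ we have $\gamma^{2(1-a)}=\varepsilon^{12}$ and $\varepsilon^{-11}\gamma^{-s/\beta}=\varepsilon^{-q}$. In particular, $\varepsilon^{-11}J_n^2/n\le C\varepsilon(G_n+1/n)$. Theorem 1 completes the proof. ∎

*Proof of Corollary 2.* Integrating the tail in Corollary 1 gives
$$\sup_\rho E\|f_{\boldsymbol z}-m\|^2\le(1+C\varepsilon)G_n+C\varepsilon^{-q}/n.\tag{A9}$$
Together with Theorem 2, this shows $n|R_n-G_n|\le C(\varepsilon r+\varepsilon^{-q})$. Taking $\varepsilon=r^{-1/(q+1)}/6$ proves the first statement.

For the second, we choose $\varepsilon$ from the data. Let $j$ be the largest integer with $2^{2\beta j}\le\sqrt n$. Let $T$ count the cubes of $\mathcal D_j$ hit by the first $\lfloor\sqrt n\rfloor$ inputs. Since $\sqrt n\le n2^{-2\beta j}$, (A8) gives $ET\le Cr$.

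Define $\hat f_n$ by running the algorithm on the remaining data with $\varepsilon=T^{-1/(2q)}/6$. Condition on $T$, and use (A9), (A1) and $E\sqrt T\le C\sqrt r$. This gives
$$\sup_\rho E\|\hat f_n-m\|^2\le\frac n{n-\lfloor\sqrt n\rfloor}\Big((1+CE\varepsilon)G_n+\frac{C\sqrt r}n\Big).$$

If $\nu$ has infinite support, there are arbitrarily many sets of positive measure at positive mutual distances. Hence $T\to\infty$ in probability, which gives $E\varepsilon\to0$ and $r\to\infty$. The last bound is then $(1+o(1))G_n$. The first statement gives $R_n=(1+o(1))G_n$. Since the numerator of the ratio is at least $R_n$, the ratio tends to 1. ∎
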